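# Approximate and exact solutions of generalized vector quasi-equilibrium problems without complete continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized vector quasi-equilibrium problems with a fixed ordering cone and a Mosco continuous constraint map on a weakly compact convex subset of a Banach space. The trifunction is convex in its last argument, monotone in its last two, and type-I pseudomonotone. We prove that ε-solutions exist for every ε > 0 under uniform continuity in norm. Approximate solutions of a weaker kind exist with no continuity of the trifunction. Neither result requires compactness or weak continuity of the operators involved. The proofs rest on an approximate maximal element theorem in which the lower sections need not be open, but have star-shaped complements. For bounded, uniformly continuous operators with pointwise compact values, we obtain exact solutions under a Palais–Smale condition or, in Hilbert spaces, under strong type-I monotonicity.

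**Keywords** Generalized vector quasi-equilibrium problems · Pseudomonotone maps · Maximal elements · Mosco continuity · Approximate solutions · Weak compactness

**Mathematics Subject Classification** 49J40 · 47H04 · 90C33

## 1 Introduction and formulations

Monotonicity makes it possible to solve variational inequalities on sets that are only weakly compact. Indeed, for a scalar monotone operator the Minty inequalities define closed convex sets, and such sets are weakly closed. This convexity also underlies the theory of quasi-variational inequalities, see Mosco (1976) and Aussel and Cotrina (2013).

For the vector problems that originate with Giannessi (1980), the Minty sets are neither convex nor weakly closed in general. As an example, order $\ell^\infty$ by its positive cone $C$, and define $t:\ell^2\to\ell^\infty$ by $\langle t,v\rangle=(v_1+v_k)_{k\ge2}$. If $(u_k)$ is the unit vector basis, the set $\{x:\langle t,-x\rangle\notin-\operatorname{int}C\}$ contains $(u_1-u_k)/2$ for all $k\ge 2$, but not the weak limit $u_1/2$. The same difficulty occurs for scalar multivalued operators when pseudomonotonicity is required only for some element of each value.

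Existence theorems have therefore combined this kind of pseudomonotonicity with compactness or weak continuity. Daniilidis and Hadjisavvas (1996) use completely continuous operators. Lin et al. (2007), extending Fu and Wan (2002) to moving constraints, use compact-valued maps and a trifunction that is upper semicontinuous in the topology which provides compactness. Rieger and Weth (2015) solve relaxed one-sided Lipschitz inclusions in Hilbert spaces by assuming upper hemicontinuity along weakly convergent sequences.

In this paper we show that, for approximate solvability, the type-I pseudomonotonicity of Lin et al. (2007) can replace such assumptions, even when the constraint set moves. We know of no earlier result of this kind for moving constraints. Instead of passing to a weak limit of finite-dimensional solutions, we construct approximate solutions that depend continuously on the constraint set.

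The following notation is fixed throughout. Let $\mathcal X$ and $\mathcal Z$ be real Banach spaces, $X\subseteq\mathcal X$ a nonempty weakly compact convex set of diameter $R$, and $X_w$ the set $X$ with its weak topology. Unqualified topological terms refer to the norm, and $B(x,r)$ is a closed ball. Let $C\ne\mathcal Z$ be a closed convex cone in $\mathcal Z$, and let $e\in\operatorname{int}C$. Let $D$ be a nonempty set, and let $S:X\to2^X$, $T:X\to2^D$ and $F:D\times X\times X\to2^{\mathcal Z}$ have nonempty values. We write $F(T(x),x,y)=\bigcup_{t\in T(x)}F(t,x,y)$.

For $\varepsilon\ge0$ we consider the problem

$$
(\mathrm{GVQEP})_\varepsilon\quad
\begin{cases}
\text{Find }\bar x\in X\text{ with }\bar x\in S(\bar x)\text{ such that}\\
F(T(\bar x),\bar x,y)+\varepsilon e\nsubseteq-\operatorname{int}C\quad\text{for all }y\in S(\bar x).
\end{cases}
$$

Its solutions are called *ε-solutions*. For $\varepsilon=0$ it is problem (GVQEP)(I) of Lin et al. (2007) with a fixed cone, and we denote it by (GVQEP). The existence of ε-solutions is not automatic. Without pseudomonotonicity it fails for Lipschitz operators on the Hilbert ball (Remark 4.1).

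## 2 Preliminaries

**Definition 2.1** The map $F$ is called

(i) *$C$-convex in its last argument* if, for all $t\in D$, $x,y_1,y_2\in X$ and $\alpha\in[0,1]$,
$$F(t,x,(1-\alpha)y_1+\alpha y_2)\subseteq(1-\alpha)F(t,x,y_1)+\alpha F(t,x,y_2)-C;$$

(ii) *$C$-monotone in its last two arguments* if $F(t,x,y)+F(t,y,x)\subseteq-C$ for all $t\in D$ and $x,y\in X$;

(iii) *type-I $C$-pseudomonotone with respect to $T$* (Lin et al. 2007) if, for all $x,y\in X$,
$$F(T(x),x,y)\nsubseteq-\operatorname{int}C\quad\text{implies}\quad F(T(y),x,y)\nsubseteq-\operatorname{int}C.$$

Conditions (i) and (ii) do not involve $T$. They hold for $F(t,x,y)=\{\langle t,y-x\rangle+\psi(y)-\psi(x)\}$ whenever $D\subseteq L(\mathcal X,\mathcal Z)$ and $\psi:X\to\mathcal Z$ is $C$-convex.

**Definition 2.2** Let $P$ be a compact Hausdorff space. A map $S:P\to2^X$ with nonempty convex values is *Mosco continuous* if its graph is closed in $P\times X_w$ and it is lower semicontinuous for the norm topology of $X$.

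For a constraint map we take $P=X_w$. By the Eberlein–Šmulian theorem, the definition then says that $S(x_n)\to S(x)$ in the sense of Mosco whenever $x_n\to x$ weakly.

We shall use two classical results.

**Theorem 2.1** (Lindenstrauss and Troyanski, see Bourgin 1983) *If $K$ is a nonempty weakly compact convex subset of a Banach space and $\eta>0$, there is an open half-space $H$ such that $K\cap H$ is nonempty and has diameter at most $\eta$.*

**Theorem 2.2** (Michael 1956) *A lower semicontinuous map from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection.*

**Lemma 2.1** *Let $S:P\to2^X$ be Mosco continuous and put $d(p,y)=\operatorname{dist}(y,S(p))$.*

(a) *The function $d$ is convex and 1-Lipschitz in $y$, continuous in $p$, and lower semicontinuous on $P\times X_w$.*

(b) *For $z_0\in X$ and $\eta>0$, there is a continuous selection $z$ of $S$ with $\|z(p)-z_0\|\le d(p,z_0)+\eta$ for all $p$.*

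*Proof* (a) The assertions about $y$ are standard. Suppose that $(p_i,y_i)\to(p,y)$ in $P\times X_w$ and $d(p_i,y_i)\le r$. Choose $y_i'\in S(p_i)$ with $\|y_i-y_i'\|\le r$. A subnet of $(y_i')$ converges weakly to some $y'\in S(p)$, and $\|y-y'\|\le r$. Thus $d$ is lower semicontinuous. It is upper semicontinuous in $p$ because $S$ is lower semicontinuous.

(b) By (a), the map $p\mapsto\{y\in S(p):\|y-z_0\|<d(p,z_0)+\eta\}$ is lower semicontinuous with nonempty convex values. Apply Theorem 2.2 after closing these values. □

## 3 Approximate maximal elements

**Definition 3.1** A map $Q:X\to2^X$, possibly with empty values, is a *radial preference* if

(Q1) $Q(x)$ is convex and $x\notin Q(x)$ for every $x\in X$;

(Q2) $y\notin Q(x)$ implies $y\notin Q((1-\alpha)x+\alpha y)$, for all $x,y\in X$ and $\alpha\in(0,1)$.

Put $G(y)=X\setminus Q^{-1}(y)=\{x\in X:y\notin Q(x)\}$. Then $y\in G(y)$, and (Q2) says that $G(y)$ is star-shaped about $y$. A maximal element is a point that belongs to every $G(y)$. We look for points that are close to every $G(y)$. Define
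$$
\rho_0(x,y)=\operatorname{dist}(x,G(y)),\qquad
\rho(x,y)=\inf_{r>0}\ \sup_{y'\in X\cap B(y,r)}\rho_0(x,y').
$$
Clearly $0\le\rho_0\le\rho\le R$.

**Lemma 3.1** *Let $Q$ be a radial preference. Then $\rho$ is 1-Lipschitz in $x$, quasiconcave in $y$, and upper semicontinuous on $X\times X_w$. Moreover, for $x,y,z\in X$ and $\alpha\in[0,1]$,*
$$
\rho((1-\alpha)x+\alpha z,\,y)\le(1-\alpha)\rho(x,y)+\alpha\|z-y\|.\tag{1}
$$

*Proof* The Lipschitz property is inherited from $\rho_0$. If $y\in[y_1,y_2]$, then (Q1) gives $G(y)\subseteq G(y_1)\cup G(y_2)$, so $\rho_0(x,\cdot)$ is quasiconcave. Hence each set
$$
\{y:\rho(x,y)\ge r\}=\bigcap_{r'<r}\overline{\{y:\rho_0(x,y)>r'\}}
$$
is closed and convex, and therefore weakly closed. This proves quasiconcavity. Together with the Lipschitz property, it also proves joint upper semicontinuity.

If $x'\in G(y)$, then $(1-\alpha)x'+\alpha y\in G(y)$. The distance from this point to $(1-\alpha)x+\alpha z$ is at most $(1-\alpha)\|x-x'\|+\alpha\|z-y\|$. So (1) holds for $\rho_0$, and taking upper limits in $y$ gives it for $\rho$. □

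The next theorem is the main tool of the paper. It makes no topological assumption on $Q$.

**Theorem 3.1** *Let $Q$ be a radial preference on $X$, $P$ a compact Hausdorff space, $S:P\to2^X$ Mosco continuous, and $\varepsilon>0$. Then $S$ has a norm continuous selection $g$ such that*
$$
\rho(g(p),y)<\varepsilon\quad\text{for all }p\in P\text{ and }y\in S(p).\tag{2}
$$
*If a continuous selection $g_0$ already satisfies this inequality for all $p$ in a closed set $P_0\subseteq P$ and all $y\in S(p)$, then $g$ can be chosen equal to $g_0$ on $P_0$.*

*Proof* It suffices to prove the second assertion, since we may take $P_0=\emptyset$ and obtain $g_0$ from Theorem 2.2.

Put $\eta=\varepsilon/16$. Define weakly compact convex sets $K_\nu$ by transfinite induction, starting from $K_0=X$. If $K_\nu\ne\emptyset$, let $K_{\nu+1}=K_\nu\setminus H$, with $H$ given by Theorem 2.1. At limit ordinals take intersections. The sets decrease strictly until they are empty, so $K_\theta=\emptyset$ for some ordinal $\theta$.

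Call a continuous selection $g$ of $S$ *$\nu$-good* if $g=g_0$ on $P_0$ and
$$
\rho(g(p),y)<\varepsilon\quad\text{for all }p\in P\text{ and }y\in S(p)\cap K_\nu .
$$
The selection $g_0$ is $\theta$-good. Let $\nu$ be the least ordinal for which a $\nu$-good selection $g$ exists. We must show that $\nu=0$.

*Step 1: $\nu$ is not a limit ordinal.* By Lemma 3.1, the sets
$$
\{(p,y):y\in S(p)\cap K_\beta,\ \rho(g(p),y)\ge\varepsilon\},\qquad\beta<\nu,
$$
are compact in $P\times X_w$, and they decrease with $\beta$. If $\nu$ were a limit ordinal, their intersection would be empty. One of them would then be empty, contrary to the minimality of $\nu$.

Suppose now that $\nu=\beta+1$. We reach a contradiction by constructing a $\beta$-good selection. The set $V=K_\beta\setminus K_\nu$ is nonempty and convex. Its closure $\overline V$ is weakly compact and has diameter at most $\eta$.

*Step 2: a uniform margin.* Consider the pairs $(p,y)\in(P\times K_\nu)\cup(P_0\times X)$ with $d(p,y)\le1/n$ and $\rho(g(p),y)\ge\varepsilon-1/n$. By Lemmas 2.1 and 3.1 they form a compact subset of $P\times X_w$. These sets decrease with $n$ and have empty intersection. Hence there are $\lambda\in(\varepsilon/4,\varepsilon)$ and $\delta\in(0,\eta)$ such that
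$$
\rho(g(p),y)\le\lambda\quad\text{whenever }d(p,y)\le\delta\text{ and either }y\in K_\nu\text{ or }p\in P_0.\tag{3}
$$

*Step 3: moving towards $V$.* Fix $z_0\in V$ and take the selection $z$ of Lemma 2.1(b). For $\alpha\in[0,1]$ put
$$
x_\alpha(p)=(1-\alpha)g(p)+\alpha z(p),\qquad
\varphi(p,\alpha)=\max_{y\in\overline V}\Big[\rho(x_\alpha(p),y)-\frac R\delta\,d(p,y)\Big].
$$
The bracket is jointly upper semicontinuous when $\overline V$ has the weak topology. So the maximum is attained and $\varphi$ is upper semicontinuous. For fixed $y$ the bracket is continuous in $(p,\alpha)$, so $\varphi$ is also lower semicontinuous. Thus $\varphi$ is continuous.

Call $p$ *active* if $d(p,y)\le\delta$ for some $y\in\overline V$. The bracket is nonpositive when $d(p,y)>\delta$, so $\varphi(p,\cdot)\le0$ for inactive $p$. If $p$ is active, then $d(p,z_0)\le2\eta$ and $\|z(p)-z_0\|\le3\eta$. Therefore
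$$
\overline V\subseteq B(z(p),\varepsilon/4).\tag{4}
$$
For active $p$ and $0\le\alpha'<\alpha\le1$, let $\sigma=(\alpha-\alpha')/(1-\alpha')$. Then $x_\alpha(p)=(1-\sigma)x_{\alpha'}(p)+\sigma z(p)$. From (1), (4) and $d\ge0$ we obtain
$$
\varphi(p,\alpha)\le(1-\sigma)\varphi(p,\alpha')+\sigma\varepsilon/4 .
$$
Consequently, for every $p\in P$ we have $\varphi(p,1)<\lambda$, and
$$
\varphi(p,\alpha')\le\lambda\ \text{ and }\ \alpha>\alpha'\quad\text{imply}\quad\varphi(p,\alpha)<\lambda.\tag{5}
$$

Let $\tau(p)=\min\{\alpha\in[0,1]:\varphi(p,\alpha)\le\lambda\}$. By (5) and the continuity of $\varphi$,
$$
\{\tau>\alpha\}=\{\varphi(\cdot,\alpha)>\lambda\}\quad(0\le\alpha\le1),\qquad
\{\tau<\alpha\}=\{\varphi(\cdot,\alpha)<\lambda\}\quad(0<\alpha\le1).
$$
These sets are open, so $\tau$ is continuous. Hence $g'(p)=x_{\tau(p)}(p)$ is a continuous selection of $S$. For $p\in P_0$, (3) gives $\varphi(p,0)\le\lambda$, so $g'(p)=g_0(p)$.

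*Step 4: $g'$ is $\beta$-good.* Fix $p$. If $y\in S(p)\cap V$, then $\rho(g'(p),y)\le\varphi(p,\tau(p))\le\lambda$. It remains to prove the same bound for $y\in S(p)\cap K_\nu$. When $\tau(p)=0$ this follows from (3).

Suppose that $\tau(p)>0$, so that $p$ is active. For $0\le\alpha<\tau(p)$ consider the convex set
$$
A_\alpha=\{y\in K_\beta:d(p,y)\le\delta,\ \rho(x_\alpha(p),y)>\lambda\}.
$$
Since $\varphi(p,\alpha)>\lambda$, this set contains a point of $\overline V$. By (4), it meets $B(z(p),\varepsilon/4)$.

Let $y\in A_\alpha$ satisfy $\|y-z(p)\|\le\lambda$. By (1),
$$
\lambda<\rho(x_\alpha(p),y)\le(1-\alpha)\rho(g(p),y)+\alpha\lambda ,
$$
so $\rho(g(p),y)>\lambda$. Then (3) shows that $y\notin K_\nu$. Hence $y\in V$, and $\|y-z(p)\|\le\varepsilon/4$ by (4).

Thus $A_\alpha$ has no point whose distance from $z(p)$ lies in $(\varepsilon/4,\lambda]$. It is convex and meets $B(z(p),\varepsilon/4)$, so it is contained in this ball. By the preceding paragraph, $A_\alpha\subseteq V$. Therefore $\rho(x_\alpha(p),y)\le\lambda$ for all $y\in S(p)\cap K_\nu$. Letting $\alpha\uparrow\tau(p)$ gives $\rho(g'(p),y)\le\lambda$.

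Since $\lambda<\varepsilon$, the selection $g'$ is $\beta$-good. This contradicts the choice of $\nu$, so $\nu=0$. □

**Corollary 3.1** *Let $Q$ be a radial preference and let $S:X_w\to2^X$ be Mosco continuous. For each $\varepsilon>0$ there is $\bar x\in S(\bar x)$ with the following property: for every $y\in S(\bar x)$ there is $x'\in X$ such that $\|x'-\bar x\|<\varepsilon$ and $y\notin Q(x')$.*

*Proof* Apply Theorem 3.1 with $P=X_w$. The map $g$ is continuous from $X_w$ to $X_w$, so it has a fixed point $\bar x$ by Tychonoff's theorem. Now use (2) and $\rho_0\le\rho$. □

In the next corollary only, $X$ is not assumed in advance to be weakly compact.

**Corollary 3.2** *For a nonempty closed bounded convex subset $X$ of a Banach space, the following are equivalent.*

(a) *$X$ is weakly compact.*

(b) *For every radial preference on $X$ and every $\varepsilon>0$, the set*
$$M_\varepsilon=\Big\{x\in X:\sup_{y\in X}\operatorname{dist}(x,G(y))<\varepsilon\Big\}$$
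*is nonempty.*

(c) *All these sets $M_\varepsilon$ are nonempty and contractible.*

*Proof* Assume (a). The functions $\rho_0(x,\cdot)$ and $\rho(x,\cdot)$ have the same supremum, and the second attains it. So $M_\varepsilon=\{x:\rho(x,y)<\varepsilon\text{ for all }y\in X\}$. Theorem 3.1 with $S\equiv X$ shows that $M_\varepsilon\ne\emptyset$.

Let $P$ be a Euclidean ball with boundary $P_0$. A continuous map $P_0\to M_\varepsilon$ extends to a map $g_0:P\to X$ by convexity, and then to a map $P\to M_\varepsilon$ by Theorem 3.1. Thus $M_\varepsilon$ is path connected with trivial homotopy groups. It is relatively open in $X$, hence an absolute neighbourhood retract, and such a space is contractible (Hu 1965). This proves (c), which implies (b).

Suppose that (a) fails. By James (1964), there are $c>0$ and a sequence $(x_k)$ in $X$ such that
$$
\operatorname{dist}\big(\operatorname{co}\{x_k:k\le n\},\operatorname{co}\{x_k:k>n\}\big)\ge c\quad\text{for all }n.
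$$
Put $L_0=X$ and $L_n=\overline{\operatorname{co}}\{x_k:k\ge n\}$ for $n\ge1$. No point is at distance less than $c/2$ from every $L_n$. In particular, $n(x)=\max\{n:x\in L_n\}$ is defined. For $Q(x)=L_{n(x)+1}$ we have $G(y)=L_{n(y)}$. So $Q$ is a radial preference with $M_{c/2}=\emptyset$, and (b) fails. □

*Remark 3.1* (a) Corollary 3.1 takes the place of the maximal element theorem of Browder (1968) type used by Lin et al. (2007). On $X_w$, that theorem requires the sets $G(y)$ to be weakly closed. Here they need only be star-shaped, and the conclusion is approximate. For closed convex sets $G(y)$, an exact intersection theorem that avoids Brouwer's theorem is the elementary KKM principle of Granas and Lassonde (1995).

(b) The idea of removing small pieces from a weakly compact convex set goes back to Namioka and Asplund (1967). The new part of the proof is Steps 3 and 4, which put a piece back, continuously in the parameter.

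## 4 Existence results for solutions of (GVQEP)

We first prove the main existence theorem.

**Theorem 4.1** *Let $S:X_w\to2^X$ be Mosco continuous, and assume that*

(i) *$F(t,x,x)\subseteq C$ for all $t\in D$ and $x\in X$;*

(ii) *$F$ is $C$-convex in its last argument and $C$-monotone in its last two arguments;*

(iii) *$F$ is type-I $C$-pseudomonotone with respect to $T$.*

*Then the following hold.*

(a) *For each $\varepsilon>0$ there is $\bar x\in S(\bar x)$ such that, for every $y\in S(\bar x)$, some $x'\in X$ with $\|x'-\bar x\|<\varepsilon$ satisfies $F(T(x'),x',y)\nsubseteq-\operatorname{int}C$.*

(b) *Suppose also that for each $r>0$ there is $\delta>0$ such that*
$$
F(T(x'),x',y)\subseteq F(T(x),x,y)+B(0,r)\tag{6}
$$
*for all $x,x',y\in X$ with $\|x-x'\|<\delta$. Then $(\mathrm{GVQEP})_\varepsilon$ has a solution for every $\varepsilon>0$.*

*Proof* Define
$$
Q_0(x)=\{y\in X:F(T(x),x,y)\subseteq-\operatorname{int}C\},
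$$
$$
Q(x)=\{y\in X:x+\alpha(y-x)\in Q_0(x)\text{ for some }\alpha\in(0,1]\}.
$$
We show that $Q$ is a radial preference.

By $C$-convexity, $Q_0(x)$ is convex. Monotonicity with $y=x$ gives $F(t,x,x)\subseteq-C$. Using $C$-convexity again, we see that $y\in Q_0(x)$ implies $x+\alpha(y-x)\in Q_0(x)$ for all $\alpha\in(0,1]$. So any two points of $Q(x)$ admit a common $\alpha$, and $Q(x)$ is convex. Since $C\ne\mathcal Z$, we have $C\cap(-\operatorname{int}C)=\emptyset$, and (i) gives $x\notin Q(x)$. This proves (Q1).

For (Q2), let $z=(1-\alpha)x+\alpha y$ with $0<\alpha<1$, and suppose that $y\in Q(z)$. Choose $y'\in(z,y]\cap Q_0(z)$. Then $z=(1-\sigma)x+\sigma y'$ for some $\sigma\in(0,1)$. Fix $t\in T(z)$ and $c\in F(t,z,z)\subseteq C$. By $C$-convexity,
$$
c=(1-\sigma)b+\sigma a-c'
$$
for some $b\in F(t,z,x)$, $a\in F(t,z,y')\subseteq-\operatorname{int}C$ and $c'\in C$. Hence $b\in\operatorname{int}C$, and monotonicity gives
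$$
F(t,x,z)\subseteq-b-C\subseteq-\operatorname{int}C.
$$
This holds for every $t\in T(z)$. By (iii), $F(T(x),x,z)\subseteq-\operatorname{int}C$. Thus $z\in Q_0(x)$ and $y\in Q(x)$, which proves (Q2).

Since $Q_0\subseteq Q$, assertion (a) follows from Corollary 3.1.

For (b), choose $r>0$ with $B(\varepsilon e,r)\subseteq C$, and take the corresponding $\delta$. Apply (a) with $\delta$ in place of $\varepsilon$. For $y\in S(\bar x)$ we obtain $x'$ and $w'\in F(T(x'),x',y)$ with $w'\notin-\operatorname{int}C$. By (6), $w'=w+u$ with $w\in F(T(\bar x),\bar x,y)$ and $\|u\|\le r$. Since $w'=(w+\varepsilon e)-(\varepsilon e-u)$ and $\varepsilon e-u\in C$, we conclude that $w+\varepsilon e\notin-\operatorname{int}C$. □

In the rest of this section we take
$$
D=L(\mathcal X,\mathcal Z),\qquad F(t,x,y)=\{\langle t,y-x\rangle\},
$$
so that (GVQEP) is a generalized vector quasi-variational inequality. We call $T$ *type-I pseudomonotone* if condition (iii) above holds. Boundedness of $T$ means that $T(X)$ is bounded in the operator norm. Uniform continuity refers to the Hausdorff distance induced by that norm.

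We say that $T$ has *pointwise compact values* if $\langle T(x),v\rangle$ is compact in $\mathcal Z$ for all $x\in X$ and $v\in\mathcal X$. Every single-valued $T$ has this property. When $\mathcal Z=\mathbb R$, so does every $T$ with weak\* compact values.

**Corollary 4.1** *Let $S:X_w\to2^X$ be Mosco continuous, and let $T$ be bounded, uniformly continuous and type-I pseudomonotone. Then ε-solutions exist for every $\varepsilon>0$.*

*If, in addition, $T$ has pointwise compact values and the following Palais–Smale condition holds, then (GVQEP) has a solution.*

(PS) *Every sequence of $\varepsilon_n$-solutions with $\varepsilon_n\to0$ has a norm convergent subsequence.*

*Proof* Conditions (i) and (ii) of Theorem 4.1 are immediate. Condition (6) follows from
$$
\langle t',y-x'\rangle=\langle t,y-x\rangle+\langle t'-t,y-x'\rangle+\langle t,x-x'\rangle .
$$
This proves the first assertion.

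Under (PS), there are $\varepsilon_n$-solutions $x_n\to\bar x$ with $\varepsilon_n\to0$. Then $\bar x\in S(\bar x)$. Given $y\in S(\bar x)$, choose $y_n\in S(x_n)$ with $y_n\to y$. Choose also $t_n\in T(x_n)$ with $\langle t_n,y_n-x_n\rangle+\varepsilon_ne\notin-\operatorname{int}C$. The distance from these vectors to the compact set $\langle T(\bar x),y-\bar x\rangle$ tends to zero. So they have a cluster point in that set, and it lies outside the open set $-\operatorname{int}C$. □

*Remark 4.1* Let $X$ be the unit ball of an infinite-dimensional Hilbert space, $\mathcal Z=\mathbb R$ and $C=[0,\infty)$. By Lin and Sternfeld (1985), there is a Lipschitz map $\psi:X\to X$ with $\inf_{x}\|x-\psi(x)\|>0$.

(a) Take $S\equiv X$ and $T=I-\psi$. Then $\langle T(x),\psi(x)-x\rangle=-\|x-\psi(x)\|^2$, so there are no ε-solutions for small ε. Thus pseudomonotonicity cannot be omitted from Corollary 4.1, even though every finite-dimensional section of this problem is solvable.

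(b) The map $S(x)=\{\psi(x)\}$ has no fixed point. So Mosco continuity on $X_w$ cannot be replaced by continuity in norm.

Our last result gives exact solutions without (PS). Call $T$ *strongly type-I monotone* if there is $\mu>0$ with the following property: for all $x,y\in X$ and $t\in T(x)$, some $s\in T(y)$ satisfies
$$
\langle s-t,y-x\rangle\in\mu\|y-x\|^2e+C.
$$

**Theorem 4.2** *Let $\mathcal X$ be a Hilbert space and let $S:X_w\to2^X$ be Mosco continuous. If $T$ is bounded, uniformly continuous and strongly type-I monotone, and has pointwise compact values, then (GVQEP) has a solution.*

*Proof* We use the scalarization $\xi(w)=\min\{r:w\in re-C\}$ of Gerth and Weidner (1990). It is sublinear, continuous and nondecreasing for the order of $C$. It satisfies $\xi(w+re)=\xi(w)+r$, and $\xi(w)<0$ exactly when $w\in-\operatorname{int}C$. Put
$$
h(x,v)=\max_{t\in T(x)}\xi(\langle t,v\rangle),\qquad
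f(x,y)=h(x,y-x)+\frac\mu2\|y-x\|^2 .
$$
The function $f$ is bounded and $f(x,x)=0$. In $y$ it is $\mu$-strongly convex and Lipschitz, uniformly in $x$. Also $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for some nondecreasing $\omega$ with $\omega(r)\to0$ as $r\to0$.

For $v=y-x$ and $\alpha\in(0,1]$, strong monotonicity gives $h(x+\alpha v,v)\ge h(x,v)+\mu\alpha\|v\|^2$. Hence
$$
f((1-\alpha)x+\alpha y,\,y)\ge(1-\alpha)f(x,y).\tag{7}
$$

For $r\ge0$ let $f_r(x,y)=\sup\{f(x',y):x'\in X\cap B(x,r)\}$. This function is again Lipschitz and $\mu$-strongly convex in $y$, and $f\le f_r\le f+\omega(r)$. By convexity of $X$, the Hausdorff distance between $X\cap B(x,r)$ and $X\cap B(x',r)$ is at most $\|x-x'\|$. So $f_r$ also has modulus $\omega$ in $x$.

Let $m_r(p,x)$ be the minimizer of $f_r(x,\cdot)$ on $S(p)$, and let $-\Delta_r(p,x)$ be the minimum value. Strong convexity gives
$$
\frac\mu2\|y-m_r(p,x)\|^2\le f_r(x,y)+\Delta_r(p,x)\qquad(y\in S(p)).\tag{8}
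$$
Adding two instances of (8), we get
$$
\mu\|m_r(p,x)-m_r(p,x')\|^2\le2\omega(\|x-x'\|).\tag{9}
$$

The map $m_r$ is continuous from $X_w\times X$ to $X$. By (9), it suffices to check this for fixed $x$. Let $p_i\to p$ weakly, put $m_i=m_r(p_i,x)$ and $m=m_r(p,x)$, and choose $y_i\in S(p_i)$ with $y_i\to m$. All weak cluster points of $(m_i)$ lie in $S(p)$, so
$$
\liminf_i f_r(x,m_i)\ge f_r(x,m)=\lim_i f_r(x,y_i).
$$
Now (8) gives $\|y_i-m_i\|\to0$, and so $m_i\to m$.

*Claim.* Let $a>0$, and let $g$ be a continuous selection of $S$ with $\Delta_0(p,g(p))\le a$ for all $p$. Then there is a continuous selection $g'$ such that, for all $p$,
$$
\Delta_0(p,g'(p))\le\tfrac34a,\qquad\|g'(p)-g(p)\|\le\sqrt{5a/(2\mu)} .
$$

To prove the claim, choose $r>0$ with $\omega(r)\le a/4$, and then $n$ with $2\omega(R/n)\le\mu r^2$. For $x\in S(p)$ put
$$
y=m_r(p,x),\qquad x^+=\Big(1-\frac1n\Big)x+\frac1n\,y,\qquad y^+=m_r(p,x^+).
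$$
By (9), $\|y^+-y\|\le r$. So for $x'\in X\cap B(x,r)$, the point $(1-1/n)x'+y^+/n$ lies in $X\cap B(x^+,r)$. Using (7), we obtain
$$
f_r(x^+,y^+)\ge\Big(1-\frac1n\Big)f_r(x,y^+)\ge\Big(1-\frac1n\Big)f_r(x,y),
$$
that is, $\Delta_r(p,x^+)\le(1-1/n)\Delta_r(p,x)$.

Let $g'(p)$ be the result of $n$ steps $x\mapsto x^+$ starting from $g(p)$. This is a continuous selection of $S$. Since $\Delta_r\le\Delta_0\le\Delta_r+\omega(r)$,
$$
\Delta_0(p,g'(p))\le(1-1/n)^na+a/4\le3a/4 .
$$
At each step we have $\Delta_r(p,x)\le a$ and $f_r(x,x)\le a/4$. So (8) gives $\|x^+-x\|\le n^{-1}\sqrt{5a/(2\mu)}$, and the claim follows.

Start from any continuous selection of $S$ and apply the claim repeatedly. The selections converge uniformly to a continuous selection $g$ with $f(g(p),y)\ge0$ for all $p$ and all $y\in S(p)$. By Tychonoff's theorem, $g$ has a fixed point $\bar x$. For $y\in S(\bar x)$, replace $y$ by $\bar x+\alpha(y-\bar x)$, divide by $\alpha$ and let $\alpha\downarrow0$. This gives $h(\bar x,y-\bar x)\ge0$. The maximum defining $h$ is attained, so $\bar x$ solves (GVQEP). □

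*Remark 4.2* (a) For $\mathcal Z=\mathbb R$ with its usual order, strong type-I monotonicity says that $-T$ is relaxed one-sided Lipschitz with a negative constant. An example is $T=I-N$, where $N$ is a Hausdorff contraction with closed bounded convex values. If $N$ is only nonexpansive, Corollary 4.1 still gives ε-solutions. Compared with Theorem 9 of Rieger and Weth (2015), Theorem 4.2 allows moving constraints and assumes uniform continuity in norm instead of continuity along weakly convergent sequences. It does not give their localization estimate.

(b) Our results do not contain Theorem 3.1 of Lin et al. (2007). That theorem concerns moving cones and constraint maps with open lower sections, under the compactness assumptions described in Sect. 1.

## 5 Conclusions

We proved that radial preferences on a weakly compact convex set have approximate maximal elements, and that these can be chosen to depend continuously on a Mosco continuous constraint. It follows that vector quasi-variational inequalities with such constraints, a fixed cone, and a bounded, uniformly continuous, type-I pseudomonotone operator have ε-solutions for every ε > 0. This holds in every Banach space, with no complete continuity. For operators with pointwise compact values, we obtained exact solutions under (PS) or, in Hilbert spaces, under strong type-I monotonicity. We do not know whether (PS) can be removed from Corollary 4.1.
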